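\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\LARGE \bf When Can Preferences Alone Stabilize an Unstable Linear Plant?}
\author{Claude}
\date{Autonomous unpublished manuscript}
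\maketitle

\begin{abstract}
Controllers driven by a user's comparison of consecutive time steps have been analyzed for plants that are already stable. In this work, we ask whether the comparisons can do the stabilizing, with no other sensor. The plant is linear, known and controllable, with no eigenvalue on the unit circle. The utility is an unknown smooth and strongly convex function of the state, with known curvature bounds. Let $M$ be the product of the moduli of the unstable eigenvalues. For a Bradley--Terry user, we prove that mean-square stabilization is possible if and only if $M<2$ in each of three cases: the plant is fully actuated; the utility is quadratic and no ratio of distinct unstable eigenvalues is a root of unity; or there is a single unstable eigenvalue and it is positive. The user then matches the best one-bit encoder. Some such restriction is needed: we construct a two-state plant with $M<2$ and a utility for which every controller fails, even one that knows the utility. We also show that every unstable plant forces a positive average loss on the user.
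\end{abstract}

\section{Introduction}
A person who cannot report the state of a system can often say whether things have just become better or worse. Wang, Xu and Jones \cite{wang} turned this signal into a real-time controller. Their user compares each time step with the previous one, and the input is adjusted from that bit alone. As is usual in feedback optimization \cite{hauswirth,he}, the plant is assumed to be exponentially stable, if necessary through a lower-level loop. Such a loop needs a sensor of its own. We ask what happens when the user is the only sensor and the plant is unstable.

Optimization from comparisons is well developed for static objectives \cite{yue,saha,scheinberg}, where any two points may be compared and the target does not escape. Extremum seeking can stabilize unstable plants \cite{scheinker,twochannel}, but it reads real-valued costs. With one bit per step, the data-rate theorem \cite{tatikonda,nair} shows that the product $M$ of the moduli of the unstable eigenvalues cannot exceed two. Kostina, Peres, Ranade and Sellke \cite{kostina} achieve moment stability for $M<2$ with one bit and unbounded disturbances. They use an encoder that sees the state and is designed together with the controller. For prescribed nonlinear sensors, recent conditions are stated in terms of the information rate of the closed loop \cite{li1,li2}. One must still determine which rates a given sensor can deliver.

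A user is far from a designed encoder. The answers come from an unknown function, and there is no symbol to announce that the state has escaped. Moreover, an answer is worth a full bit only if the controller cannot predict it. To work near $M=2$, the controller must therefore keep the user close to indifference at almost every step. With few inputs, it is unclear whether the plant can even move in this way.

Our main result is that the threshold is nevertheless exactly $M=2$ in three broad cases, for known controllable plants without unit-circle eigenvalues and unknown smooth, strongly convex utilities (Theorem~\ref{thm:suff} and Corollary~\ref{cor}). One case covers all quadratic utilities, any number of inputs and almost every state matrix. The proof constructs trajectories along which the user is indifferent, yet sensitive to both the input and the unstable modes. Our second result is that the threshold is not universal (Theorem~\ref{thm:counter}). A certain plant $(A,B)$ with $M<2$ cannot be stabilized through one particular utility, although it can through every quadratic one, and $(-A,B)$ can through every admissible one. In contrast to the data-rate theorem, the sign of an eigenvalue matters. We know of no earlier stabilizability threshold for preference feedback.

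Several tools are borrowed: zooming \cite{brockett,nair}, periodic magnitude tests \cite{kostina}, volume reduction by cuts \cite{levin}, and the entropy argument for necessity \cite{nair}.

\section{Problem Formulation and Preliminaries}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $\sigma(t)=1/(1+e^{-t})$. An eigenvalue is unstable if its modulus exceeds one. Let $E$ be the real invariant subspace of $A$ that belongs to the unstable eigenvalues, $\Pi$ the spectral projection onto $E$, and $A_E$ the restriction of $A$ to $E$. Thus $M=|\det A_E|$. The constant $C$ may change from line to line.

\subsection{Problem Formulation}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,
\end{equation}
where neither the state nor the disturbance $w_k$ is measured.
\begin{assumption}\label{as:plant}
The pair $(A,B)$ is known and controllable, $A$ has no eigenvalue of modulus one, and $M>1$.
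\end{assumption}
The user has a latent utility $\Phi$, with smaller values preferred. As in the experiments of \cite{wang}, it depends on the state only.
\begin{assumption}\label{as:utility}
The function $\Phi:\R^n\to\R$ is $m$-strongly convex with $L$-Lipschitz gradient, and $m,L$ are known.
\end{assumption}
Neither $\Phi$ nor its minimizer $x^*$ is known. We seek mean-square stability, $\sup_k\Ex|x_k|^2<\infty$. It implies finiteness of the average loss
\[
J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\Ex[\Phi(x_k)-\Phi(x^*)].
\]

\subsection{User model}
After step $k$, the user answers
\begin{equation}\label{eq:user}
y_k=\begin{cases}\text{better},&\Phi(x_{k+1})<\Phi(x_k)+\xi_k,\\ \text{worse},&\text{otherwise},\end{cases}
\end{equation}
where $\xi_k$ is an error of judgment. A controller computes $u_k$ from $y_0,\dots,y_{k-1}$ and possibly a random seed. Our positive result allows arbitrary sequences $w_k,\xi_k$. The negative results use the following stochastic model.
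\begin{assumption}\label{as:noise}
The $\xi_k$ are i.i.d.\ with distribution function $\sigma$, the state $x_0$ is nondegenerate Gaussian, and $\sup_k\Ex|w_k|^p<\infty$ for some $p>2$. The seed, $x_0$, $(w_k)$ and $(\xi_k)$ are independent.
\end{assumption}
The answer ``better'' then has probability $\sigma(\Phi(x_k)-\Phi(x_{k+1}))$, which is the Bradley--Terry model of \cite{wang}.

\section{Stabilization along indifferent trajectories}
The input increments of the controller in \cite{wang} are bounded, so it cannot catch a large unstable mode. We instead run finite experiments at an adaptive scale.

A \emph{path} is a sequence with $c_{k+1}-Ac_k\in\im B$. By controllability, any two points are joined by a path of $n$ steps, which we call \emph{steering}. A \emph{routine} is a finite decision tree that builds a path from $c_0=0$, with $c_{k+1}$ depending on $y_0,\dots,y_{k-1}$, and ends at a time $t$ with $c_t\in E$. It is executed by applying $Bu_k=c_{k+1}-Ac_k$. Counting time from its start, we have
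\begin{equation}\label{eq:split}
x_k-x^*=c_k+A^kz+\nu_k,\qquad z=\Pi(x_0-x^*),
\end{equation}
where, with $\tilde w_j=w_j+(A-I)x^*$,
\[
\nu_k=A^k(I-\Pi)(x_0-x^*)+\sum_{j<k}A^{k-1-j}\tilde w_j .
\]
The lemmas treat $\nu_k$ and $\xi_k$ as arbitrary. The \emph{noise level} $\Xi$ is the largest of the numbers $|\nu_k|$, $|\xi_k|^{1/2}$ during the routine.

Let $\cK$ be the set of centered utilities $\Psi=\Phi(x^*+\cdot)-\Phi(x^*)$ allowed by Assumption~\ref{as:utility}. When $\Phi$ is known to be quadratic, we keep only the quadratic members. By the Arzel\`a--Ascoli theorem, $\cK$ is compact under locally uniform convergence of values and gradients. It is also invariant under $\Psi\mapsto\Psi(R\,\cdot)/R^2$. Running a routine \emph{at scale $R$} means multiplying its path by $R$. Its guarantees then apply to $z/R$ and $\Xi/R$.

The central object is the following.
\begin{definition}
Let $\bar c_0,\dots,\bar c_P=\bar c_0$ be a path. Put $g_i=\nabla\Psi(\bar c_i)$ and
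\[
\ell_i(e)=(A^\top g_{i+1}-g_i)^\top A^ie,\qquad e\in E.
\]
The path is a \emph{$\gamma$-rich cycle} for $\Psi$ if there is a set $\cI\subset\{0,\dots,P-n-1\}$ with $|\cI|\ge(1-\gamma)P$ such that
\begin{itemize}
\item[(R1)] $\Psi(\bar c_{i+1})=\Psi(\bar c_i)$ for $i\in\cI$;
\item[(R2)] $B^\top g_{i+1}\ne0$ for $i\in\cI$;
\item[(R3)] for each nonzero $e\in E$, at most $\gamma P$ indices $i\in\cI$ have $\ell_i(e)=0$.
\end{itemize}
\end{definition}
By (R1), the answer at step $i$ is decided by small deviations from the cycle. By (R2), the controller can choose the threshold against which they are compared. By (R3), no unstable direction stays hidden for many steps.

Algorithm~\ref{alg} uses two routines. \textsc{Test} follows a path that every admissible user finds improving. It passes if the answers agree, which they cannot do when a large unstable mode dominates. \textsc{Reduce} learns enough about the user to select a cycle. It then travels around the cycle, locating the unstable mode while correcting the cycle itself.

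\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Stabilizing controller with comparison feedback}\label{alg}
\begin{algorithmic}[1]
\REQUIRE routines \textsc{Test} and \textsc{Reduce}, zoom factor $\Lambda$
\STATE $R\leftarrow1$;
\LOOP
\STATE run \textsc{Test} at scale $R$;
\IF{it passes}
\STATE run \textsc{Reduce} at scale $R$; $R\leftarrow\max\{1,R/2\}$;
\ELSE
\STATE $R\leftarrow\Lambda R$;
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
Assumptions \ref{as:plant} and \ref{as:utility} hold throughout this section. We begin with the detection of an escaped state.
\begin{lemma}\label{lem:test}
There are $C_0\ge1$ and a routine \textsc{Test}, of fixed length and with a path ending at zero, such that for all $\Psi\in\cK$ it passes if $|z|\le1$ and $\Xi\le1$, and passes only if $|z|\le C_0(1+\Xi)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

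Since $\Psi$ is unknown, (R1) will hold only up to unknown residuals $\theta_i$. Linearizing around a cycle gives the following game. Put $F=A_E^P$, and give $\R^\cI\times E$ the norm $\|(\theta,z)\|=\max\{\max_i|\theta_i|,|z|\}$. A point with $\|(\theta,z)\|\le1$ is hidden. In period $j=0,1,\dots$, for each $i\in\cI$ in increasing order, the player picks $\tau_i$ and is told the sign of
\begin{equation}\label{eq:game}
\theta_i+\ell_i(F^jz)-\tau_i .
\end{equation}
The answer may be wrong if \eqref{eq:game} has modulus at most $\epsilon$.
\begin{lemma}\label{lem:game}
Let $M<2$. There is $\gamma>0$ with the following property. For every $\gamma$-rich cycle, there are $\epsilon>0$ and a finite strategy that stops after some number $t$ of periods with $\|(\hat\theta,\hat z)\|\le2$ and
\[
\|(\theta-\hat\theta,\ A^nF^t(z-\hat z))\|\le1/4 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:game}.\end{proof}

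\begin{lemma}\label{lem:reduce}
Let $M<2$, and suppose that each $\Psi\in\cK$ has a $\gamma$-rich cycle for every $\gamma>0$. For every $D>0$ there are $\Xi_0>0$ and a routine \textsc{Reduce} that ends with $|c_t+A^tz|\le1/4$ whenever $\Psi\in\cK$, $|z|\le D$ and $\Xi\le\Xi_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}
\begin{remark}
Ignorance of the utility costs no data rate. Its shape is needed only to a fixed accuracy, and the residuals $\theta_i$ do not grow with time.
\end{remark}

It remains to find rich cycles. We consider three cases.
\begin{itemize}
\item[(a)] $B$ has rank $n$.
\item[(b)] $\Phi$ is known to be quadratic, and no ratio of two distinct unstable eigenvalues of $A$ is a root of unity.
\item[(c)] $\dim E=1$ and the unstable eigenvalue is positive.
\end{itemize}
The spectral condition in (b) holds for Lebesgue-almost every $A$. Cases (b) and (c) allow a single input.
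\begin{lemma}\label{lem:rich}
In each of the cases (a)--(c), every $\Psi\in\cK$ has a $\gamma$-rich cycle for every $\gamma>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rich}.\end{proof}

These lemmas give the main stability result.
\begin{theorem}\label{thm:suff}
Let $M<2$, let one of (a)--(c) hold, and fix $q>1$. There are a deterministic controller and constants $C$ and $\varrho\in(0,1)$, depending only on $A,B,m,L,q$ and the case, such that
\begin{multline}\label{eq:iss}
|x_k-x^*|\le C\Big(1+|x^*|^q+\varrho^k|x_0-x^*|^q\\
+\sum_{j<k}\varrho^{k-j}\big(|w_j|^q+|\xi_j|^{q/2}\big)\Big)
\end{multline}
for every admissible $\Phi$, all $x_0$, $(w_j)$, $(\xi_j)$, and all $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:suff}.\end{proof}
\begin{remark}
The bound is pathwise, so the controller needs no link function. It covers a noise-free user. It also covers any utility, convex or not, that differs from an admissible one by a bounded function, because the difference can be absorbed in $\xi_k$.
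\end{remark}

The condition $M<2$ cannot be relaxed, and boundedness cannot be improved to mean-square convergence to $x^*$.
\begin{theorem}\label{thm:nec}
Let Assumption~\ref{as:noise} hold. If a controller, which may know $\Phi$, achieves $J<\infty$, then $M<2$ and
\[
J\ge\frac12\max\Big\{\ln\frac{M}{2-M},\ \sqrt{\frac mL\,(1-M^{-2})}\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}
This floor is present even when $w_k=0$. A user who is always comfortable answers almost at random, and the controller then loses the state. The effect resembles the minimal signal-to-noise ratio for stabilization over a Gaussian channel \cite{braslavsky}.

Taking $q=p/2$ in \eqref{eq:iss} and applying Minkowski's inequality, we obtain the exact threshold.
\begin{corollary}\label{cor}
Under Assumptions \ref{as:plant}--\ref{as:noise} and one of (a)--(c), mean-square stabilization from the answers \eqref{eq:user} is possible if and only if $M<2$.
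\end{corollary}

\section{A plant that preferences cannot stabilize}
One might expect Corollary~\ref{cor} to hold without (a)--(c). It does not. Write $x=(a,\beta)$ and consider
\begin{equation}\label{eq:bad}
a_{k+1}=u_k,\qquad \beta_{k+1}=-\mu\beta_k+u_k-a_k .
\end{equation}
For $\mu>1$ this plant satisfies Assumption~\ref{as:plant}. Its eigenvalues are $0$ and $-\mu$, so $M=\mu$.
\begin{theorem}\label{thm:counter}
There is $\mu_0<2$ such that, for every $\mu\in(\mu_0,2)$, some strongly convex $\Phi$ with Lipschitz gradient has the following property. Under Assumption~\ref{as:noise} with $w_k=0$, every controller for \eqref{eq:bad} has $J=\infty$, even if it knows $\Phi$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}
The utility penalizes the two signs of $\beta$ unequally. When the input is held, the unstable mode changes sign and grows, and on every second step the two effects cancel exactly. The user then feels no change, whatever the size of the mode within the relevant range. A similar cancellation occurs when the input alternates. The proof shows that no strategy avoids a loss of information.

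The same plant can be stabilized for every quadratic utility by case (b). The plant $(-A,B)$ can be stabilized for every admissible utility by case (c).

\section{Conclusion}
For known linear plants under Assumption~\ref{as:plant} and in cases (a)--(c), comparisons of consecutive states attain the one-bit data-rate limit without knowledge of the utility. Outside these cases the limit can be unattainable, even when the utility is known. The constants in Theorem~\ref{thm:suff} come from compactness and the experiments may be very large, so the result establishes feasibility and is not a practical design. Further research directions include unit-circle eigenvalues, removing the spectral condition in (b), unknown plants, and the exact threshold for a general plant and utility.

\appendix
\subsection{Proof of Lemma \ref{lem:test}}\label{app:test}
Choose $h$ with $|A^he|\ge2\sqrt{L/m}\,|e|$ on $E$, and choose $u$ with $c=(I-A)^{-1}Bu\neq0$. The points
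\[
p_k=(K-k)c+(I-A)^{-1}c,\qquad 0\le k\le h,
\]
form a path, since $p_{k+1}-Ap_k=(K-k)Bu$. On the segment $[p_0,p_h]$ we have $c^\top\nabla\Psi\ge mK|c|^2-C$, with $C$ independent of $K$ and $\Psi$. Fix $K$ so that this is at least one. By scale invariance of $\cK$,
\[
\Psi(sp_k)-\Psi(sp_{k+1})\ge s^2\qquad(\Psi\in\cK,\ s>0).
\]

\textsc{Test} steers to $sp_0$, follows $(sp_k)$ and steers to zero. It passes if the $h$ middle answers are all ``better''. If $|z|,\Xi\le1$, the terms $A^kz,\nu_k,\xi_k$ change each comparison by $O(s)$. The test therefore passes once $s$ is fixed large enough.

Conversely, passing gives $\Phi(x_{n+h})\le\Phi(x_n)+h\Xi^2$. Since $m|x|^2\le2\Psi(x)\le L|x|^2$, it follows from \eqref{eq:split} that
\[
|A^{n+h}z|\le\sqrt{L/m}\,|A^nz|+C(1+\Xi).
\]
The choice of $h$ and the invertibility of $A_E$ give the claim. \qed

\subsection{Proof of Lemma \ref{lem:game}}\label{app:game}
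Choose $\kappa\in(1/2,1)$ and an integer $W>3$ with $M\kappa^{1-3/W}<1$, and put $\gamma=W^{-2}$. Let $d=|\cI|+\dim E$. For a small $\omega>0$, fixed below, put $\epsilon=(\kappa-\frac12)\omega/(2d)$.

The player keeps a convex body $K$, initially the ball of radius two. At each query, $\tau_i$ is the median of $\theta_i+\ell_i(F^jz)$ under the uniform law on $K$. The body is then cut to the reported side, with the threshold relaxed by $2\epsilon$. The hidden point always remains in $K$.

Call the query \emph{narrow} if the functional varies by at most $\omega$ on $K$, and \emph{wide} otherwise. At a wide query the functional has density at most $d/\omega$, because $K$ contains the cones from any level section to the two points where the functional is extremal. Such a query multiplies the volume by at most $\frac12+2\epsilon d/\omega=\kappa$.

Group the periods into windows of $W$. Let $N_j\subset\cI$ be the set of narrow queries in period $j$. The cutting stops at the end of the first window that contains periods $j\ne j'$ with $|N_j\cap N_{j'}|>\gamma P$. In any other window,
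\[
\sum_j|N_j|\le\Big|\bigcup_jN_j\Big|+\sum_{j<j'}|N_j\cap N_{j'}|\le2P,
\]
so at least $W(1-\gamma)P-2P\ge(W-3)P$ queries are wide. After $t$ periods made up of such windows, the volume is at most $C\kappa^{(1-3/W)Pt}$.

The negative powers of $F$ are bounded. Hence, for some $c>0$ independent of $t$, the body contains the hidden point plus every $(\vartheta,e)$ with $\max_i|\vartheta_i|\le\epsilon/2$ and $|F^te|\le c\epsilon$. Its volume is thus at least a constant times $\epsilon^dM^{-Pt}$. Comparing the two bounds shows that the cutting stops within a bounded number of periods.

Suppose it stops after $t$ periods. Let $\hat z$ be the second component of any point of $K$, and put $e=z-\hat z$. Subtracting the two narrow functionals removes $\theta_i$:
\[
|\ell_i((F^{j'-t}-F^{j-t})F^te)|\le2\omega,\qquad i\in N_j\cap N_{j'}.
\]
By (R3), these $\ell_i$ have no common nonzero null vector. The matrix $F^{j'-t}-F^{j-t}$ is invertible. Only finitely many index sets and matrices can occur, so $|F^te|\le C\omega$ with $C$ independent of $\omega$ and $t$.

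Use three more periods to bisect each $\theta_i\in[-1,1]$, adding $\ell_i(F^j\hat z)$ to the thresholds. The final midpoints satisfy $|\theta_i-\hat\theta_i|\le\frac18+\epsilon+C\omega$. A small $\omega$ gives the claim. On answer sequences that no hidden point can produce, we truncate the strategy and output zero. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
A \emph{pair} is a one-step path $(x,x')$. Write $\Delta_\Psi(x,x')=\Psi(x')-\Psi(x)$.

\emph{Step 1: setting thresholds.} Fix $\Psi_0\in\cK$, a rich cycle for it, and the strategy of Lemma~\ref{lem:game}. For $\tau\in\R^\cI$ define a path $(d_i)$, linear in $\tau$, with $d_0=0$. At $i\in\cI$, use (R2) to choose the input so that $g_{i+1}^\top d_{i+1}-g_i^\top d_i=-\tau_i$. In the last $n$ steps steer to $d_P=0$, and at all other steps use zero input. Then $d_{i+1}$ depends only on the $\tau_j$ with $j\le i$. For $i\in\cI$ and $e\in E$ put
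\[
f_i^\Psi(\tau,e)=\Delta_\Psi(\bar c_i+d_i+A^ie,\ \bar c_{i+1}+d_{i+1}+A^{i+1}e).
\]
The function $f_i^{\Psi_0}$ vanishes at the origin, where its differential is $\lambda_i(\tau,e)=\ell_i(e)-\tau_i$.

\emph{Step 2: utilities served by this cycle.} Let $[\Psi_0]$ be the compact set of $\Psi\in\cK$ with $\Delta_\Psi\Delta_{\Psi_0}\ge0$ on all pairs. Take such a $\Psi$. At the pair $(\bar c_i,\bar c_{i+1})$, $i\in\cI$, the function $\Delta_{\Psi_0}$ changes sign along every direction on which its differential is positive. Hence $\Delta_\Psi$ vanishes there, and its differential is $\alpha_i\ge0$ times that of $\Delta_{\Psi_0}$.

In fact $\alpha_i>0$. Take $b\in\im B$ with $g_{i+1}^\top b>0$. The function $s\mapsto\Delta_\Psi(\bar c_i,\bar c_{i+1}+sb)$ is strictly convex, zero at $s=0$ and nonpositive for small $s<0$. Its derivative at zero is therefore positive. By compactness, $\alpha_i\ge\alpha>0$ on $[\Psi_0]$.

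Let $C_1\ge2$ bound all $\|(\tau,F^jz)\|$ in the game, and put $\eta=\min\{\epsilon,\frac14\}/(2C_1)$. Let $\cU(\Psi_0)$ be the open set of $\Psi\in\cK$ for which there are $\alpha_i\ge\alpha$ such that the functions $f_i=f_i^\Psi/\alpha_i$ satisfy
\begin{equation}\label{eq:near}
|f_i(0)|<\rho,\qquad \max_{\|v\|\le(C_1+4)\rho}\|Df_i(v)-\lambda_i\|<\eta .
\end{equation}
Gradients in $\cK$ are uniformly Lipschitz, so we can fix $\rho>0$ with $[\Psi_0]\subset\cU(\Psi_0)$.

\emph{Step 3: contraction.} Let $\Psi\in\cU(\Psi_0)$. We run phases $l=0,1,\dots$ with $\rho_l=2^{-l}\rho$. The controller keeps a vector $\bar\tau\in\R^\cI$ and an estimate $\bar z\in E$, both initially zero. At time $k$ and cycle position $i$ it uses
\[
c_k=\bar c_i+d_i(\bar\tau+\tau)-A^k\bar z .
\]
Let $e$ be the value of $A^k(z-\bar z)$ at the start of the phase, and put $\theta_i=f_i(\bar\tau,0)$. Suppose that
\begin{equation}\label{eq:inv}
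\|(\theta,e)\|\le\rho_l,\qquad\max_i|\bar\tau_i|\le4(\rho-\rho_l).
\end{equation}
Choose $\tau$ by the game strategy scaled by $\rho_l$. Up to noise, the user reports the sign of $f_i(\bar\tau+\tau,F^je)$. By \eqref{eq:near}, this number is within $\epsilon\rho_l/2$ of $\theta_i+\ell_i(F^je)-\tau_i$. For any fixed number of phases, a small enough $\Xi$ adds an error of less than $\epsilon\rho_l/2$. The answers are thus legal in the game, which returns $(\hat\theta,\hat e)$ after $t$ periods.

Add $\hat\theta$ to $\bar\tau$. By \eqref{eq:near}, the new residuals are at most $\rho_l/4+2\eta\rho_l\le\rho_{l+1}$. Add $A_E^{-k_0}\hat e$ to $\bar z$, where $k_0$ is the starting time of the phase, and steer to the start of the next phase. The new $e$ is $A^nF^t(e-\hat e)$, so \eqref{eq:inv} holds for $l+1$. Consequently, if $|e|\le\rho$ at the first phase, enough phases followed by steering to $-A^k\bar z\in E$ achieve any prescribed accuracy.

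\emph{Step 4: selecting the cycle.} Each $\Psi\notin\cU(\Psi_0)$ strictly disagrees with $\Psi_0$ on some pair. By compactness there are $\delta>0$ and a finite set $\mathcal T(\Psi_0)$ of pairs with two properties. First, $|\Delta_{\Psi_0}|>\delta$ on all of them. Second, each $\Psi\notin\cU(\Psi_0)$ has the opposite sign, with $|\Delta_\Psi|>\delta$, on at least one of them.

The utilities that have the signs of $\Psi_0$ on $\mathcal T(\Psi_0)$, with $|\Delta_\Psi|>\delta$, form an open neighborhood of $\Psi_0$. Cover $\cK$ by finitely many such neighborhoods. The routine steers to each of their pairs and presents it. For some $\rho_*>0$, the conditions $|z|,\Xi\le\rho_*$ ensure a correct answer whenever $|\Delta_\Psi|$ exceeds the smallest $\delta$. Some center $\Psi_0$ then agrees with all answers on $\mathcal T(\Psi_0)$, and any such center has $\Psi\in\cU(\Psi_0)$. Select one, steer to its cycle and run Step 3. If there is none, steer to zero and stop.

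Decrease $\rho_*$ so that $|e|\le\rho$ at the first phase, for every center. The number $\rho_*$ does not depend on the final accuracy. We take the accuracy $\rho_*/(4D)$ and run the routine at scale $D/\rho_*$. \qed

\subsection{Proof of Lemma \ref{lem:rich}}\label{app:rich}
Fix $r$ with $n/(r+n)\le\gamma$. A \emph{run} is a path $x_0,\dots,x_r$ on which $\Psi$ is constant. For a run, write $g_i=\nabla\Psi(x_i)$ and $h_i=A^\top g_{i+1}-g_i$. We first construct a nonempty set $\cO$ of runs satisfying (R2), subspaces $\cN_0,\dots,\cN_{r-1}$ of $E$ and a number $Z$ such that, for each $i$:
\begin{itemize}
\item[(G1)] if $v\in E\setminus\cN_i$, then $h_i^\top v\ne0$ on an open dense subset of $\cO$;
\item[(G2)] if $0\ne e\in E$, then $A^ke\in\cN_i$ for at most $Z$ integers $k\ge0$.
\end{itemize}

\emph{Case (a).} Let $\cO$ consist of the nonzero constant paths. Then $h_i^\top v=g^\top(A-I)v$, where $g$ is the common gradient. Since $\nabla\Psi$ is a homeomorphism of $\R^n$ and $A-I$ is invertible, we can take $\cN_i=\{0\}$ and $Z=0$.

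\emph{Runs for general $B$.} Fix an equilibrium $c=(I-A)^{-1}Bu\ne0$, so that $g=\nabla\Psi(c)\ne0$. By controllability there is a least $j$ with $g^\top A^jB\ne0$. A suitable input impulse at time $i-j-1$, possibly negative, gives a path on which $g^\top x_k$ is first nonzero at $k=i$. Hence the functionals $g^\top x_0,\dots,g^\top x_r$ are linearly independent on paths. It follows that, for a small open ball around $c$ and each $k\le r$, the $k$-step paths in the ball with constant $\Psi$ form a $C^1$ manifold $\cM_k$.

Fix $0\ne b\in\im B$. We claim that the paths with $b^\top g_i\ne0$ for all $1\le i\le k$ are dense in $\cM_k$. If $b^\top g_k=0$ at some path, then $(0,\dots,0,b)$ is tangent to $\cM_k$ there. Along a curve with this tangent, the last point is $x_k+sb+o(s)$. Strong convexity and smoothness give $b^\top g_k\ge ms|b|^2-o(s)>0$ for small $s>0$. Once $b^\top g_k\ne0$, every nearby element of $\cM_{k-1}$ extends to a nearby element of $\cM_k$, by the implicit function theorem. Induction on $k$ proves the claim.

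The argument also works backward in time. Every point has a predecessor depending linearly on it, because $[A\ B]$ is onto. The first point of a path can be moved along any $b'\ne0$ with $Ab'\in\im B$, and such a $b'$ exists. Call a run \emph{regular} if $b^\top g_{i+1}\ne0$ and $b'^\top g_i\ne0$ for all $i<r$. Regular runs satisfy (R2) and are open and dense in $\cM_r$. Every element of $\cM_1$ close to a step of a regular run extends in both directions to a nearby run.

\emph{Case (b).} Let $\Psi(x)=\frac12x^\top Qx$. For a nonempty open set $\cO$ of regular runs, put
\[
\cN_i=\{v\in E:\ h_i^\top v=0\text{ on }\cO\}.
\]
These subspaces can only grow when $\cO$ shrinks. Choosing $\cO$ to maximize $\sum_i\dim\cN_i$ gives (G1).

Let $0\ne v\in\cN_i$. By the extension property, the vector $(v,Av)$ is tangent to the hypersurface $\cM_1$ throughout an open piece. Write that piece as a graph in the direction $(0,b)$, over a hyperplane of pairs containing $(v,Av)$. The graph function has zero derivative along $(v,Av)$. Therefore $\Psi(x_{i+1}+sAv)=\Psi(x_i+sv)$ for small $s$, and so
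\[
(Av)^\top Q\,Av=v^\top Qv .
\]
Nonzero orbits in $E$ are unbounded, so none lies in $\cN_i$. For $0\ne e\in E$ there is thus a linear functional $\varphi$ that vanishes on $\cN_i$ and for which $\varphi(A^ke)$ is not identically zero.

Schmidt's theorem \cite{schmidt} states the following. A nonzero linear recurrence sequence of order at most $n$, whose characteristic roots are nonzero and have no ratio of distinct roots equal to a root of unity, has at most $Z(n)$ zeros. Applied to $\varphi(A^ke)$, it gives (G2).

\emph{Case (c).} Let $Av=\lambda v$ with $|v|=1$ and $\lambda>1$. It suffices to find one element of $\cM_r$ with $h_i^\top v\ne0$ for all $i$. We can then let $\cO$ consist of one nearby regular run, with $\cN_i=\{0\}$ and $Z=0$.

If $g^\top v\ne0$, the constant path works. Otherwise $(\lambda^iv)_i$ is tangent to $\cM_r$ at the constant path, so there are runs $x_i=c+s\lambda^iv+o(s)$. The function $\phi(s)=v^\top\nabla\Psi(c+sv)$ is increasing, and $\phi(s)\ge ms$ for $s>0$. For small $s>0$,
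\begin{align*}
h_i^\top v&=\lambda\phi(s\lambda^{i+1})-\phi(s\lambda^i)+o(s)\\
&\ge(\lambda-1)ms-o(s)>0 .
\end{align*}

\emph{Assembling the cycle.} Join $N$ runs from $\cO$ cyclically, with $n$ steering steps after each. Let $\cI$ be the set of steps within runs. Then $P=N(r+n)$, $|\cI|\ge(1-\gamma)P$, and (R1) and (R2) hold.

For each nonzero subspace $S\subset E$ fix $0\ne e_S\in S$. Call a step $k\in\cI$, at position $i$ in its run, \emph{exceptional for $S$} if $A^ke_S\in\cN_i$. By (G2), at most $rZ$ steps are exceptional for $S$.

Choose the runs one after another. At each choice, consider the finitely many nonzero intersections $S$ of kernels of functionals $\ell_k$ from earlier runs, including $S=E$. By (G1), we can choose the new run so that $\ell_k(e_S)\ne0$ for all these $S$ and all its steps $k$ that are not exceptional for $S$.

Now fix $0\ne e\in E$ and scan the steps with $\ell_k(e)=0$ in order, starting from $S=E$. At a step that is not exceptional for $S$, replace $S$ by $S\cap\ker\ell_k$ and skip the rest of that run. Each replacement lowers $\dim S$ and keeps $e\in S$, so $S$ takes at most $n$ values. Each value accounts for at most $rZ+r$ steps. Thus at most $nr(Z+1)$ steps have $\ell_k(e)=0$, and (R3) holds for large $N$. \qed

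\subsection{Proof of Theorem \ref{thm:suff}}\label{app:suff}
Let $t_0$ be the length of \textsc{Test}. Take \textsc{Reduce} from Lemmas \ref{lem:reduce} and \ref{lem:rich} with $D=2C_0\|A^{t_0}\|$. Put $G=\|A^{t_0}\|+\|\Pi\|$, and choose $\Lambda$ with $\Lambda^{q-1}\ge2G^q$.

Regard one pass through the loop of Algorithm~\ref{alg} as a single routine, with data $z,R,\Xi$ as in \eqref{eq:split}. Its length is at most a constant $T$. Primes denote the values for the next pass, so that $z'=c_t+A^tz+\Pi\nu_t$. Define
\[
V=\begin{cases}R,&|z|\le R,\\ 2\Lambda|z|^q/R^{q-1},&|z|>R,\end{cases}
\]
and $S=\max\{R,|z|\}\le V$. Choose $\varsigma>0$ with $2C_0\varsigma\le\min\{1,\Xi_0,1/(4\|\Pi\|)\}$. There are three possibilities.

If $\Xi>\varsigma S$, then $|z'|\le C\Xi$ and $1\le R'\le C\Xi$, so $V'\le C\Xi^q$.

If $\Xi\le\varsigma S$ and the test passes, Lemma~\ref{lem:test} gives $S\le C_0R+S/2$. Hence $S\le2C_0R$ and $\Xi\le\Xi_0R$, and \textsc{Reduce} applies to $A^{t_0}z$. It gives $|z'|\le R/4+\|\Pi\|\Xi\le R/2$, so $V'=R'\le\max\{1,V/2\}$.

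If $\Xi\le\varsigma S$ and the test fails, Lemma~\ref{lem:test} gives $|z|>R$. Then $|z'|\le G|z|$, and
\[
V'\le\max\{\Lambda R,\ G^q\Lambda^{1-q}V\}\le V/2 .
\]

In all cases,
\begin{equation}\label{eq:drift}
V'\le V/2+C(1+\Xi^q).
\end{equation}
Every routine ends in $E$. At the start of each pass, the stable component of $x_k-x^*$ therefore equals the solution of $\zeta_{k+1}=A\zeta_k+(I-\Pi)\tilde w_k$ with $\zeta_0=(I-\Pi)(x_0-x^*)$. For some $\varrho_1\in(0,1)$, Jensen's inequality gives
\[
|\zeta_k|^q\le C\Big(\varrho_1^k|x_0-x^*|^q+\sum_{j<k}\varrho_1^{k-j}|\tilde w_j|^q\Big).
\]
In a pass starting at time $k$, the level $\Xi$ is at most $C|\zeta_k|$ plus $C$ times the sum of $|\tilde w_j|+|\xi_j|^{1/2}$ over the pass. During that pass, $|x-x^*|$ is at most $C(V+|\zeta_k|)$ plus $C$ times the sum of the $|\tilde w_j|$ that have acted in it. Initially $V\le C(1+|x_0-x^*|^q)$. Iterating \eqref{eq:drift} yields \eqref{eq:iss} for any $\varrho$ with $\max\{\varrho_1,2^{-1/T}\}<\varrho<1$. \qed

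\subsection{Proof of Theorem \ref{thm:nec}}\label{app:nec}
Let $\cG$ be generated by the seed, all disturbances and $(I-\Pi)x_0$. Given $\cG$, the vector $z=\Pi x_0$ is nondegenerate Gaussian on $E$. Moreover, $x_k-A^kz$ is a function of $\cG$ and $y_{<k}$. Let $\Pi_\perp$ be the orthogonal projection onto $E$. Then
\begin{equation}\label{eq:est}
\Pi_\perp(x_k-x^*)=A_E^k(z-\hat z_k)
\end{equation}
for an estimator $\hat z_k$ based on $\cG$ and $y_{<k}$.

\emph{First bound.} Since $J<\infty$, we have $\Ex|x_k|^2=O(k)$. The conditional differential entropy of \eqref{eq:est} is therefore at most $O(\ln k)$. For the mutual information, this gives
\begin{equation}\label{eq:info}
\mathsf I(z;y_{<k}\mid\cG)\ge k\ln M-O(\ln k).
\end{equation}
Put $\Delta_j=\Phi(x_{j+1})-\Phi(x_j)$. Given $z$, $\cG$ and $y_{<j}$, the entropy of $y_j$ is at least $-\ln\sigma(|\Delta_j|)$. The left side of \eqref{eq:info} is thus at most $\sum_{j<k}\Ex\ln(2\sigma(|\Delta_j|))$. The function $\ln\sigma$ is concave and increasing, and the averages of $\Ex|\Delta_j|$ have upper limit at most $2J$. Hence $M\le2\sigma(2J)<2$, which is the first bound.

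\emph{Second bound.} Given $\cG$, the joint density of $(z,y_{<k})$ is a Gaussian density times logistic factors. Let $G_k$ be the second moment matrix of its score in $z$. The scores of the factors are martingale differences, so
\[
G_k=G_0+\sum_{j<k}\Ex[\sigma'(\Delta_j)\nabla_z\Delta_j\nabla_z\Delta_j^\top],
\]
where the answers are held fixed in $\nabla_z$. Let $S_j$ be the second moment matrix of $\Pi_\perp\nabla\Phi(x_j)$ on $E$. From $\sigma'\le\frac14$ and $(v-v')(v-v')^\top\preceq2vv^\top+2v'v'^\top$ we obtain
\[
G_k\preceq G_0+\sum_{j\le k}(A_E^j)^\top S_jA_E^j .
\]
Integration by parts and the Cauchy--Schwarz inequality give the van Trees bound $\Ex[(z-\hat z_k)(z-\hat z_k)^\top]\succeq G_k^{-1}$ \cite{gill}. By \eqref{eq:est}, the matrix $Y_k=(A_E^{-k})^\top G_kA_E^{-k}$ satisfies $\tr Y_k^{-1}\le\Ex|x_k-x^*|^2$.

Smoothness gives $|\nabla\Phi|^2\le2L(\Phi-\Phi(x^*))$. Along a subsequence, the time averages of $S_j$ therefore converge to some $S$ with $\tr S\le2LJ$. The corresponding averages of $Y_k$ are at most $Y+o(1)$, where
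\[
Y=\sum_{j\ge0}(A_E^{-j})^\top SA_E^{-j}.
\]
The trace of the inverse is convex and decreasing, so $Y\succ0$ and $\tr Y^{-1}\le2J/m$.

Finally, $Y-S=(A_E^{-1})^\top YA_E^{-1}$. The eigenvalues $s_i$ of $Y^{-1}S$ thus lie in $[0,1)$ and satisfy $\prod_i(1-s_i)=M^{-2}$. It follows that
\[
1-M^{-2}\le\sum_is_i\le\tr Y^{-1}\tr S\le4LJ^2/m ,
\]
which is the second bound. \qed

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}
All constants below are uniform in $\mu\in[1.9,2]$.

\emph{Step 1: the utility.} For $t\ge0$ put
\[
\psi_-(t)=t^2,\qquad\psi_+(t)=\frac{(t+2)^2+4(\frac12-t)_+^2}{\mu^2},
\]
and for $t<0$ put $\psi_\pm(t)=\psi_\pm(-\mu t)$. Both derivatives vanish at zero, so both functions are strongly convex with Lipschitz derivative. For $|t|\le3$,
\begin{align}
0&\le\psi_\pm(-\mu t)-\psi_\pm(t)\le Ct_+,\label{eq:hold}\\
0&\le\psi_+(\mu t-2)-\psi_-(t),\label{eq:flip}
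\end{align}
with equality in \eqref{eq:flip} if $\mu t-2\ge\frac12$. To check \eqref{eq:flip}, put $s=\mu t-2$. The case $s\ge0$ is immediate. For $-2\le s<0$ we have $\psi_-(t)\le4/\mu^2\le\psi_+(s)$. For $s<-2$ we have $\psi_-(t)=(s+2)^2\le s^2\le\psi_+(s)$.

Modify $\psi_\pm$ outside $[-9,9]$ so that $\psi_\pm(t)=t^2$ for $|t|\ge T$, with $T$ large. On $[9,T]$, take the derivative piecewise linear from $\psi_\pm'(9)$ to $2T$, with one break at the midpoint. Matching the value at $T$ makes the derivative at the break $T+O(1)$, so the derivative is strictly increasing. Treat $[-T,-9]$ in the same way. This does not affect \eqref{eq:hold} or \eqref{eq:flip}. Define
\[
\Phi(a,\beta)=\Gamma a^2+a^2\psi_{\sgn a}(-\beta/a),\qquad\Phi(0,\beta)=\beta^2 .
\]
The second term is nonnegative, homogeneous of degree two, and equal to $\beta^2$ when $|\beta|\ge T|a|$. It is $C^1$ and piecewise $C^2$ with bounded Hessian, and its second derivative in $\beta$ is bounded below by a positive constant. For large $\Gamma$, the function $\Phi$ is therefore strongly convex with Lipschitz gradient, and its minimum is $\Phi(0)=0$.

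\emph{Step 2: some answer string is missing.} Fix $a_0$ and a decision tree for the inputs. Say that $\beta_0$ \emph{realizes} a string of $N$ answers if, under the inputs for that string, $\Phi$ strictly decreases at each ``better'' and strictly increases at each ``worse''. We claim that, for large $\Gamma$ and then large $N$, both independent of $a_0$ and the tree, some string is realized by no $\beta_0$.

Suppose otherwise. For $0\le j\le5$, let \emph{witness $j$} realize $j$ answers ``worse'' followed by $N-j$ answers ``better''. Its values $a_0,\dots,a_{j+1}$ are those of the all-``worse'' branch. Write $\Phi_j$ for its utility at time $j$. From time $j$ on, it has $\Gamma a_k^2\le\Phi_j$ and $\beta_k^2\le C\Phi_j$. Solving \eqref{eq:bad} backward gives
\[
|\beta_j|\le\mu^{j-N}|\beta_N|+\frac{2}{\mu-1}\sqrt{\Phi_j/\Gamma}\le2.5\sqrt{\Phi_j/\Gamma}
\]
for large $N$. Since $0<\Phi_j\le\Gamma a_j^2+C(a_j^2+\beta_j^2)$, a large $\Gamma$ gives
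\begin{equation}\label{eq:cone}
a_j\ne0,\qquad|\beta_j|\le3|a_j|\quad\text{for witness }j .
\end{equation}

For $j\le4$ put $r_j=a_{j+1}/a_j$ on the all-``worse'' branch. At step $j$, witness $j$ improves and witness $j+1$ deteriorates. By \eqref{eq:cone}, this gives $\Gamma r_j^2<\Gamma+C$ and $(\Gamma+C)r_j^2>\Gamma$. Hence $r_j=\pm1+O(1/\Gamma)$. Call step $j$ a \emph{hold} if $r_j>0$ and a \emph{flip} otherwise.

In the coordinate $t=-\beta/a$, a step with ratio $r$ maps $t$ to
\begin{equation}\label{eq:t}
t'=(1-\mu t)/r-1 .
\end{equation}
This equals $-\mu t$ for $r=1$ and $\mu t-2$ for $r=-1$. Let $H(r,t)$ be the change of $\Phi$ in this step, divided by $a^2$. For $|t|\le3$ and $|r|$ near one, $H$ increases in $|r|$ with slope at least $\Gamma$.

Let $t_0,\dots,t_5$ be the coordinates of witness 5. By \eqref{eq:cone} and backward induction in \eqref{eq:t}, all $|t_j|\le3$. For each $j\le4$ we have $H(r_j,t_j)>0$. Witness $j$ supplies a point $|\tilde t_j|\le3$ with $H(r_j,\tilde t_j)<0$.

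Consider a hold. By \eqref{eq:hold}, $H(1,\tilde t_j)\ge0$, so $r_j<1$. Then
\[
0<H(r_j,t_j)\le C(t_j)_+-\Gamma(1-r_j).
\]
This forces $t_j>0$ and, for large $\Gamma$, $1-r_j\le\mu t_j$. By \eqref{eq:t}, every hold therefore has $t_j>0\ge t_{j+1}$.

It follows that $t_j>0$ for all $j\le3$. Indeed, if $t_j\le0$, then step $j$ is a flip and $t_{j+1}\le-2+O(1/\Gamma)$. Step $j+1$ is then also a flip, and $t_{j+2}<-5$, which is impossible. In particular, steps $0$, $1$ and $2$ are flips.

Hence $a_j<0$ for some $j\in\{0,1\}$. At this step, $H(-1,t)$ is the expression in \eqref{eq:flip}. From $H(r_j,\tilde t_j)<0\le H(-1,\tilde t_j)$ we get $|r_j|<1$. Thus $H(-1,t_j)>H(r_j,t_j)>0$, which forces $\mu t_j-2<\frac12$. Then $t_{j+1}<\frac12+O(1/\Gamma)$, and the next flip gives $t_{j+2}<0$. Since $j+2\le3$, this is a contradiction, and the claim holds.

\emph{Step 3: the information deficit.} Split time into blocks of $N$ steps. Condition on the answers before a block and on $\cG$ from Appendix~\ref{app:nec}. Since $E=\{a=0\}$, this fixes the current $a$ and the decision tree for the block, while the current $\beta$ is an affine function of $z$. By Step 2, one string has probability at most $\frac12$ for every $\beta$, because one of its logistic factors is at most $\frac12$.

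For any channel $p(y|z)$ with finitely many outputs,
\[
\mathsf I(z;y)\le\ln\sum_y\sup_zp(y|z).
\]
This follows by using the reference law proportional to $\sup_zp(y|z)$, as in \cite{shtarkov}. Each block therefore carries at most $\ln(2^N-\frac12)$ nats. If $J<\infty$, then \eqref{eq:info} gives $\mu^N\le2^N-\frac12$. The theorem follows with $\mu_0=\max\{1.9,(2^N-\frac12)^{1/N}\}$. \qed

\end{document}
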